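# Limits to the identification of permanent unobserved heterogeneity in dynamic discrete choice models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunting (2022) shows that four periods identify a stationary dynamic logit model with a random slope, provided the transition density has a bounded analytic continuation to all states, including states that never occur. This paper determines how fast that continuation may grow in the binary choice model. If it grows sublinearly, two periods suffice. If it may grow linearly, no panel length suffices. For every positive discount factor, every $T$, and every sufficiently large homogeneous coefficient, I construct a positive, analytic, nearly i.i.d. transition on a square under which $T$ periods do not identify that coefficient, the distribution of types, or the number of types. This example has finitely many types. A second example, with a smooth transition on a disconnected support, is unidentified at every panel length and every compactly supported type density. It implies that under Bunting's assumptions no estimator is consistent uniformly over transitions.

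**Keywords:** Dynamic discrete choice, mixture models, injectivity, non-identification.

**JEL Classification Codes:** C14, C23, C61.

## 1 Introduction

Dynamic discrete choice (DDC) models usually allow agents to differ in permanent traits that the researcher does not see. Recovering the distribution of these traits from a short panel requires that different mixtures of types behave differently. Kasahara and Shimotsu (2009) and Hu and Shum (2012) assume this directly, as a rank or injectivity condition. Bunting (2022) derives it from primitives: linear payoffs, logit shocks, a continuous state, and a real analytic transition density whose continuation to the whole Euclidean space is bounded.

The last requirement differs from the others, because it restricts the transition at states that no agent visits. One might expect it to be only a device of the proof. The static logit with a random slope is identified from any open set of covariates (Fox, Kim, Ryan and Bajari, 2012). When the state is nearly i.i.d., forward-looking agents behave almost like static ones. And if some information were lost, a few more periods might be expected to restore it.

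The main contribution of this paper is to show that these expectations are wrong, and to locate the point at which identification fails. I work with binary choice, one random slope $\beta$ and one homogeneous coefficient $\gamma$. This is the smallest case of Bunting's model.

The first result (Theorem 1) holds for any discount factor in $(0,1)$, any panel length $T$ and any sufficiently large $\gamma$. It gives a transition on $[-1,1]^2$ under which two finite mixtures generate the same $T$-period data, although they have different numbers of types and different values of $\gamma$. The transition density is positive and analytic, and is as close as desired in total variation to that of an i.i.d. uniform state. It violates Bunting's conditions only in that its continuation grows linearly. The rate is sharp: under sublinear growth, two periods identify the model (Theorem 2).

The second result (Theorem 3) concerns continuous heterogeneity. It gives a single model in which neither $\gamma$ nor the type density is identified, for every $T$ and at every compactly supported density. The support is a union of disjoint squares, and the transition is analytic on each of them and has a smooth bounded extension. Forward-looking agents in this model act exactly like myopic agents who round the state to a finite set.

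Two corollaries follow. With a random intercept in place of the slope, a bounded continuation does not identify finite mixtures at any fixed panel length (Corollary 1). And under Bunting's own assumptions, $\gamma$ has no uniformly consistent estimator over transitions with a common support and common smoothness bounds (Corollary 2).

Section 2 presents the model and the growth threshold. Section 3 treats continuous types and random intercepts, and Section 4 treats estimation. Proofs are in the appendix.

**Related literature.** The earlier failures of identification at every panel length that I know of rely on features that are absent here. In binomial and grouped-sample mixtures there are no covariates (Teicher, 1963; Vandermeulen and Scott, 2019). In fixed effects models the type distribution may vary with the entire covariate path (Honoré and Tamer, 2006; Chamberlain, 2010; Dobronyi, Gu, Kim and Russell, 2021). In Bonhomme, Dano and Graham (2023) the covariate is binary and its transition may depend on the type. In Magnac and Thesmar (2002) payoffs are nonparametric. In my examples the state is continuous, the transition is known and common to all types, payoffs are linear, and the type is independent of the initial state. Identification is lost through the continuation value.

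Several tools are borrowed. Once choice probabilities lie in a small linear space, I use the moment-counting argument familiar from those mixture and fixed effects papers. The new work is to make such probabilities optimal in a model with a continuous state. For this I combine the inversion of Hotz and Miller (1993) with a condition modeled on self-generation in repeated games (Abreu, Pearce and Stacchetti, 1990). I verify it with a Bernstein inequality for rational functions of the kind studied by Borwein and Erdélyi (1995). Theorem 2 refines Bunting's argument of sending the continued state to infinity. Corollary 2 follows the approximation logic of Canay, Santos and Shaikh (2013). Escanciano (2020) studies a different obstacle to estimating mixtures, namely irregular identification.

**Notation:** $\psi(u)=\log(1+e^u)$ and $\Lambda=\psi'$ is the logistic function. Products and functions of vectors are taken coordinatewise. The interior and convex hull of a set are written $\operatorname{int}$ and $\operatorname{conv}$.

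## 2 Model and identification

### 2.1 Model setup

An infinitely lived agent of type $\beta\in\mathbb R$ sees a state $X_t=(Z_t,W_t)$ and shocks $(\epsilon_{t,0},\epsilon_{t,1})$, and chooses $A_t\in\{0,1\}$.

**Assumption 1.** (i) $X_t$ takes values in a compact set $\mathcal X\subset\mathbb R^2$ with non-empty interior, and $\beta$ has bounded support. (ii) Action $a$ pays $u_a(X_t,\beta)+\epsilon_{t,a}$, where $u_0=0$, $u_1(x,b)=bz+\gamma w$ and $\gamma\ne0$. (iii) The shocks are i.i.d. centered type I extreme value, independent of the type and of current and past states. (iv) The discount factor $\rho\in(0,1)$ is known. (v) Given the type and the history, $X_{t+1}$ has density $f(\cdot\mid X_t,A_t)$.

The value function is the unique bounded solution of

$$v(x,b)=\log\sum_{a}\exp\Big(u_a(x,b)+\rho\int v(x',b)f(x'\mid x,a)\,dx'\Big).\tag{1}$$

The conditional choice probability (CCP) $P(a,x,b;\gamma)$ is the share of the $a$th term in this sum.

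The researcher knows $f$ and observes the distribution of $(X_t,A_t)_{t=1}^T$. In all the examples, $\beta$ is independent of $X_1$. Two parameter values $(\gamma,F)$ and $(\gamma',F')$, where $F$ is the distribution of $\beta$, are then *observationally equivalent in $T$ periods* if

$$\int\prod_{t=1}^TP(a_t,x_t,b;\gamma)\,dF(b)=\int\prod_{t=1}^TP(a_t,x_t,b;\gamma')\,dF'(b)\tag{2}$$

for all $(a_t,x_t)_{t=1}^T$. Under (2) the two values generate the same data, whatever the distribution of $X_1$.

**Assumption 2.** For each $a$, the map $x\mapsto f(\cdot\mid x,a)$ extends from $\mathcal X$ to a real analytic map from $\mathbb R^2$ to $L^1(\mathcal X)$.

Outside $\mathcal X$ the continuation need not be a probability density. Call it *bounded*, *sublinear* or *of linear growth* if its $L^1$ norm is $O(1)$, $o(|x|)$ or $O(|x|)$, respectively, as $|x|\to\infty$. A bounded continuation is the form in which Bunting's proofs use his Assumption I2(v).

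His other conditions are Assumption 1, a support condition (I3), and a bounded density for $\beta$, for which he allows a probability mass function to be substituted. The support condition holds whenever $f>0$ on $\mathcal X$, as it is in every example below. Under these conditions he obtains injectivity of the CCP operator (his Theorem 1), identification from four periods (Theorem 2), and identification of a finite number of types (Corollary 4).

### 2.2 Non-identification under linear growth

Let $\mathcal X=[-1,1]^2$ and $\eta\in(0,1)$, and consider transitions of the form

$$f(x'\mid x,a)=\frac{1-\eta}{4}+\eta\sum_{k=1}^K\pi_k(x,a)\,g_k(x').\tag{3}$$

Here the $g_k$ are positive continuous densities on $\mathcal X$. The weights $\pi_k(\cdot,a)$ are positive and sum to one on $\mathcal X$, are real analytic on $\mathbb R^2$, and are $O(|x|)$ at infinity. Such a transition satisfies Assumption 2 with linear growth. With probability $1-\eta$, the next state is uniform regardless of the current state and action.

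**Theorem 1 (Non-identification).** *Fix $\rho\in(0,1)$, $T\ge1$ and $\eta\in(0,1)$. For every sufficiently large $\gamma$ there are an integer $R$ and distributions $F,F'$ on $[-1,1]$, with disjoint supports of $R+1$ and $R$ points, that have the following property. For each $\gamma'$ in some neighborhood of $\gamma$, there is a transition of the form (3) under which $(\gamma,F)$ and $(\gamma',F')$ are observationally equivalent in $T$ periods.*

Taking $\gamma'=\gamma$ shows that injectivity fails, and that the type distribution and the number of types are unidentified even if $\gamma$ is known. Taking $\gamma'\neq\gamma$ shows that the homogeneous coefficient can be unidentified too.

**Remark 1 (Large $\gamma$).** A large $\gamma$ means that the homogeneous index $\gamma W_t$ sweeps a long interval. This is usually regarded as the favorable case for identification. The support of the state and the interval containing the types do not shrink as $T$ grows.

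**Remark 2 (Scope).** The transition and the number of types depend on $T$, and $\gamma'$ is close to $\gamma$. The theorem says that no panel length works for the whole class (3). Section 3.1 gives a model, outside that class, that is unidentified for all $T$ at once.

**Overview of proof of Theorem 1.** Take $N$ types and regard the CCPs at each state as a vector in $\mathbb R^N$. Suppose these vectors lie in a subspace $V$ whose $T$-fold products do not span $\mathbb R^N$. A vector orthogonal to the products then gives two mixtures that satisfy (2). I obtain $V$ by interpolating the static logit CCPs from a finite grid of states. It remains to find a transition under which the interpolated probabilities are optimal for all $N$ types at once. The next lemma reduces this to a convexity condition.

**Lemma 2.1 (Implementation).** *Let $u_0=0$, and let $u_1:\mathcal X\to\mathbb R^N$ be affine, with $i$th coordinate the payoff of type $i$. Let $V\subset\mathbb R^N$ be a subspace containing $\mathbf 1$, and put $r=\rho\eta$. Suppose there are continuous maps $Q_1=\mathbf 1-Q_0:\mathcal X\to V\cap(0,1)^N$ and $v:\mathcal X\to\mathbb R^N$, and a vector $c$, such that*

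$$y_a(x):=\frac{v(x)+\log Q_a(x)-u_a(x)-c}{r}\in\operatorname{int}\operatorname{conv}v(\mathcal X)\quad\text{for all }x,a.\tag{4}$$

*Then there is a transition of the form (3) under which the vector of CCPs lies in $V$ at every $(a,x)$.*

The difficulty is that $\operatorname{conv}v(\mathcal X)$ is extremely thin in most directions, so an interpolation error that is merely small is not enough. The error must be small direction by direction. With grid spacing $h$ in $\gamma w$, the number of types must be of order $1/h$, up to powers of $\gamma$ and $T$. A Bernstein inequality shows that $N$ types cannot resolve shifts in the index much smaller than $1/N$. Along the edge $z=1$, the interpolation error is exactly the effect of a shift of order $h^2$, so it can be offset by a small drift of the state. A contour integral then shows that the values on this edge are rich enough to correct the error everywhere else.

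### 2.3 Identification under sublinear growth

Linear growth cannot be replaced in Theorem 1 by any slower rate.

**Theorem 2 (Identification).** *Under Assumptions 1 and 2 with a sublinear continuation, two periods identify $\gamma$ and the distribution of $\beta$ given $X_1$. That distribution may be continuous or discrete.*

The same proof covers $\rho=0$ with any transition density. So the examples in Theorems 1 and 3 would be identified from two periods if their agents were myopic.

## 3 Extensions

### 3.1 Continuous types and all panel lengths

I now ask only that the transition be analytic near its support, and allow that support to be disconnected. Let $\bar f$ denote the uniform density on $\mathcal X$.

**Theorem 3 (Continuous types).** *Fix $\rho,\eta\in(0,1)$. There are a finite union of disjoint closed squares $\mathcal X\subset[-1,1]^2$, of area at least $4-\eta$, and a transition $f$ on it with the following properties.*

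*(i) $f$ is affine in $x$ on each square. It extends to a transition density that is infinitely differentiable in $x\in\mathbb R^2$ and satisfies $|f/\bar f-1|\le\eta$.*

*(ii) There is a map $x\mapsto[x]$ with finitely many values such that, for all $(b,\gamma)$,*

$$P(1,x,b;\gamma)=\Lambda\big([x]^\top(b,\gamma)\big).$$

*(iii) Take any $T$, any $\gamma$ and any compactly supported density $p$ for $\beta$. For every $\gamma'$ in a neighborhood of $\gamma$, there are infinitely many densities $p'$ such that $(\gamma,p)$ and $(\gamma',p')$ are observationally equivalent in $T$ periods. They have the same support as $p$, and are bounded if $p$ is.*

The construction rests on the identity $\psi(u)-\psi(-u)=u$. The value function is nonlinear in $(b,\gamma)$, but the difference between its values at opposite states is linear. Moving probability between opposite states therefore changes the continuation value exactly as a change in the covariate would change the current payoff, and it does so for all types and all $\gamma$. The transition uses this to cancel the variation within each square.

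### 3.2 Random intercepts in a stationary model

For random intercepts, Bunting (2022, Corollary 3) requires that the transition not depend on the action on an open set of states. For finite mixtures, a bounded continuation is no substitute for that requirement.

**Corollary 1.** *Let the state be $w\in[-1,1]$ and let $u_1=b+\gamma w$. Fix $\rho\in(0,1)$ and $T\geq1$. For every sufficiently large $\gamma$ there is a positive transition density with a bounded analytic continuation to $\mathbb R$ under which two distinct, finitely supported distributions of $\beta$ are observationally equivalent in $T$ periods, with the same $\gamma$.*

## 4 Estimation

Bunting's sieve estimator is consistent for a fixed transition, under his regularity conditions. The next result shows that no estimator is consistent uniformly over the transitions that his identification theorem covers. This remains so when the transition is known, the support is fixed, and the densities and their derivatives obey common bounds.

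**Corollary 2.** *Take $\rho,\eta$ and $\mathcal X$ from Theorem 3, with $X_1$ uniform and independent of $\beta$. Fix $T$, $\gamma\ne0$ and a bounded, compactly supported density $p$. There are $\gamma'\notin\{0,\gamma\}$, a bounded density $p'$ with the same support, and transitions $f_1,f_2,\dots$ such that:*

*(i) each $f_j$ has a bounded analytic continuation and satisfies $|f_j/\bar f-1|\le\eta$, and its $x$-derivatives of each order are bounded uniformly in $j$;*

*(ii) for every $n$ and all estimators $\hat\gamma_j$ based on $f_j$ and $n$ independent $T$-period histories, with $\delta=|\gamma-\gamma'|/2$,*

$$\liminf_{j\to\infty}\ \max\Big\{\Pr\nolimits_{f_j,\gamma,p}\big(|\hat\gamma_j-\gamma|\ge\delta\big),\ \Pr\nolimits_{f_j,\gamma',p'}\big(|\hat\gamma_j-\gamma'|\ge\delta\big)\Big\}\ge\frac12 .$$

Thus a uniform error bound needs further restrictions, such as quantitative control of the analytic continuation.

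## 5 Conclusion

In the binary dynamic logit model with a random slope and an analytic transition, the panel length that guarantees identification is at most two under sublinear growth of the continuation, and is infinite under linear growth. Linear payoffs, logit shocks and a continuous, nearly i.i.d. state are not enough by themselves.

One case remains open. Theorem 1 has a connected support and finitely many types, while Theorem 3 has continuous types and a disconnected support. I do not know whether identification can fail among type densities when the support is connected and the transition is analytic.

## A Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. Given distinct $b_1,\dots,b_N\in[-1,1]$ and $\gamma>0$, define

$$\Psi(\omega)=\big(\psi(b_i+\omega)\big)_{i=1}^N,\qquad\|\lambda\|=\max_{|\omega|\le\gamma}\lambda^\top\Psi(\omega)-\min_{|\omega|\le\gamma}\lambda^\top\Psi(\omega)\quad(\lambda\in\mathbb R^N),$$

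$$D=\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta|\le\gamma,\ |\operatorname{Im}\zeta|\le\pi-1/N\}.$$

### A.1 Proof of results in Section 2

#### A.1.1 Proof of Theorem 1

The proof uses Lemma 2.1 and Lemmas A.1–A.3, which are proved in Sections A.1.3 and A.1.4. Fix $(\rho,T,\eta)$, put $r=\rho\eta$, and let $\gamma\to\infty$. Set

$$q=\lceil\gamma^4\rceil,\quad d=\lceil\gamma^{29}\rceil,\quad h=\gamma/d,\quad n_0=q(2q+1)(2d+1),\quad N=2Tn_0+3.$$

Then $N\asymp\gamma^{37}$ and $h\asymp\gamma^{-28}$, so

$$\log N=o(\gamma),\qquad h+h^2N=o(1/q),\qquad\gamma^3/q\to0,\qquad h^4N^3\to0.\tag{5}$$

Choose any $b_1<\dots<b_N$ in $[-1,1]$, and write $u_1(x)=(b_iz+\gamma w)_{i=1}^N$.

**Step 1: the subspace and the two mixtures.** Let $V$ be spanned by $\mathbf 1$ and the vectors

$$\big(\Lambda(kb_i/q+jh)\big)_{i=1}^N,\qquad k,j\in\mathbb Z,\quad|k|\le q,\quad|j|\le d.$$

As a function of $\tau=e^{b/q}$, each $\Lambda(kb/q+jh)$ is a ratio of polynomials of degree at most $q$, with a denominator that is positive for $\tau>0$. Let $B$ be the product of these denominators, and put $\tau_i=e^{b_i/q}$. A product of $T$ elements of $V$ has coordinates $U(\tau_i)/B(\tau_i)^T$ for some polynomial $U$ of degree at most $Tn_0\le N-2$.

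The divided difference of order $N-1$ annihilates such polynomials. Hence every product of $T$ elements of $V$ is orthogonal to the vector

$$\mu_i=\frac{B(\tau_i)^T}{\prod_{j\ne i}(\tau_i-\tau_j)}.$$

In particular $\sum_i\mu_i=0$. The signs of the $\mu_i$ alternate, so $R+1$ are positive and $R$ are negative, where $N=2R+1$. Let $F$ and $F'$ be the normalized positive and negative parts of $\sum_i\mu_i\delta_{b_i}$.

Give coefficient $\gamma$ to the types in the support of $F$, and $\gamma'$ to the others. If the resulting CCP vectors lie in $V$, then (2) holds. By compactness of $\mathcal X$, condition (4) survives small changes in $u_1$. It therefore suffices to verify (4) when $\gamma'=\gamma$.

**Step 2: the target probabilities.** For $x=(z,w)$ write $\omega=\gamma w$. Let $\omega_-=jh$ and $\omega_+=(j+1)h$ be grid points with $\omega\in[\omega_-,\omega_+]$, and let $z\in[k/q,(k+1)/q]$, where $-q\le k<q$. Define $s,s'\in[0,1]$ by

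$$e^\omega=(1-s)e^{\omega_-}+se^{\omega_+},\qquad s'=qz-k.$$

Put

$$Q^{(k)}(b)=(1-s)\Lambda(kb/q+\omega_-)+s\Lambda(kb/q+\omega_+),$$

$$Q_1(x,b)=(1-s')Q^{(k)}(b)+s'Q^{(k+1)}(b),\qquad Q_0=1-Q_1.$$

The vector $Q_1(x)=(Q_1(x,b_i))_i$ is continuous in $x$ and lies in $V\cap(0,1)^N$. Define the error in the log odds by

$$\varphi(x,b)=\log\frac{Q_1(x,b)}{Q_0(x,b)}-bz-\omega,\qquad\varphi(x)=(\varphi(x,b_i))_i.$$

**Step 3: the error is small in every direction.** I show that

$$|\lambda^\top\varphi(x)|\le C\|\lambda\|/\gamma\qquad\text{for all }x\in\mathcal X,\ \lambda\in\mathbb R^N.\tag{6}$$

Let $\zeta\in D$. Apply Lemma A.2 with $\Delta=h$ and $\delta=1/N$. It gives $Q^{(k)}(\zeta)=\Lambda(\ell_k)$ with $|\operatorname{Im}\ell_k|<\pi$ and, by (5),

$$|\ell_k-k\zeta/q-\omega|\le C(h+h^2N)\le1/q.$$

The same holds for $k+1$. So $|\ell_k-\ell_{k+1}|\le2\gamma/q$. At least one of $k,k+1$ is smaller than $q$ in absolute value, and the corresponding $\ell$ satisfies

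$$|\operatorname{Im}\ell|\le\pi(1-1/q)+1/q\le\pi-1/q.$$

Apply Lemma A.2 again, with $\Delta=2\gamma/q$ and $\delta=1/q$. It follows that $\varphi(x,\cdot)$ is holomorphic near $D$ and that $\sup_D|\varphi(x,\cdot)|\le C\gamma^2/q$.

Next I bound the variation of $\varphi(x,\cdot)$ along $\partial D$. Clearing the four logistic denominators in $Q_1$ gives $\partial_\zeta\varphi=E_1/E_2$. Here $E_1$ and $E_2$ are sums of at most $C$ exponentials in $\zeta$, with real exponents bounded by $C$, and $E_2$ has no zero in $D$.

Parametrize a side of $D$ by arclength, with direction $\iota\in\{1,i\}$. The derivatives of $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$ along that side have the signs of the real and imaginary parts of $\iota E_1\overline{E_2}$. These are real-valued sums of at most $C$ exponentials in the arclength, with complex exponents bounded by $C$. By Lemma A.3, $\partial D$ splits into at most $C\gamma$ segments on which $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$ are monotone. Hence

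$$\int_{\partial D}|\partial_\zeta\varphi|\,|d\zeta|\le C\gamma^3/q\le C/\gamma .$$

Lemma A.1(ii) now gives (6).

**Step 4: the edge $z=1$.** On this edge $Q_1=Q^{(q)}$. Define $m_0,m_1\in[\omega_-,\omega_+]$ by

$$e^{m_0}=e^{\omega_-}+e^{\omega_+}-e^\omega,\qquad m_1=\omega_-+\omega_+-\omega.$$

Adding the two fractions in $Q^{(q)}$ gives

$$Q_0=\frac{1+e^{b+m_0}}{(1+e^{b+\omega_-})(1+e^{b+\omega_+})},\qquad Q_1=\frac{e^{b+\omega}(1+e^{b+m_1})}{(1+e^{b+\omega_-})(1+e^{b+\omega_+})}.$$

Writing $G(\omega)=-\log Q_0(1,w)$, we obtain

$$G(\omega)=\Psi(\omega_-)+\Psi(\omega_+)-\Psi(m_0),\qquad\varphi(1,w)=\Psi(m_1)-\Psi(m_0).\tag{7}$$

Also $e^{m_0-m_1}=1+(1-e^{m_0-\omega_+})(e^{\omega_+}-e^\omega)e^{-\omega_-}$, and so

$$0\le m_0-m_1\le(\omega_+-m_0)(e^h-1)\le2h^2.\tag{8}$$

As $\omega$ runs through $[\omega_-,\omega_+]$, so does $m_0$, in reverse. Since $G=\Psi$ at grid points, (7) gives $\Psi(m_0)=G(\omega_-)+G(\omega_+)-G(\omega)$. The oscillation of $\lambda^\top G$ on $[-\gamma,\gamma]$ is therefore at least $\|\lambda\|/3$, which is positive for $\lambda\ne0$ by Lemma A.1. Thus $\operatorname{conv}G([-\gamma,\gamma])$ has non-empty interior. Let $\bar G$ be its centroid, and put

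$$\mathcal C=\operatorname{conv}G([-\gamma,\gamma])-\bar G.$$

The centroid of a convex body in $\mathbb R^N$ lies at distance at least $1/(N+1)$ times the corresponding width from each supporting hyperplane (Bonnesen and Fenchel, 1987, §34). Comparing support functions gives two implications, in which $\lambda$ ranges over all non-zero vectors:

$$|\lambda^\top y|<\frac{\|\lambda\|}{3(N+1)}\ \ \forall\lambda\quad\Longrightarrow\quad y\in\operatorname{int}\mathcal C,\tag{9}$$

$$|\lambda^\top y|<\frac{\|\lambda\|}{3}\ \ \forall\lambda\quad\Longrightarrow\quad y\in\operatorname{int}(\mathcal C-\mathcal C)=\operatorname{int}\mathcal C-\operatorname{int}\mathcal C.\tag{10}$$

Let $\kappa=2/(2-r)$, $\alpha=2/(r\kappa)$ and $\tilde m=m_0+\alpha(m_0-m_1)$. For large $\gamma$ we have $\alpha(e^h-1)\le1$, so $\tilde m\in[\omega_-,\omega_+]$ by (8). Consequently $\Psi(\omega_-)+\Psi(\omega_+)-\Psi(\tilde m)=G(\tilde\omega)$ for some $\tilde\omega$. By (7),

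$$G(\omega)+\alpha\varphi(1,w)=G(\tilde\omega)+y,\qquad y=\Psi(\tilde m)-\Psi(m_0)+\alpha\big(\Psi(m_1)-\Psi(m_0)\big).$$

The first-order terms in $y$ cancel. Taylor's theorem, (8) and Lemma A.1(i) give

$$|\lambda^\top y|\le32(\alpha^2+\alpha)h^4N^2\|\lambda\|.$$

By (5) and (9), $y\in\operatorname{int}\mathcal C$ for large $\gamma$.

The midpoint of a point of $\mathcal C$ and an interior point of $\mathcal C$ is interior. Since $0$ and $y$ are interior, the vector $\xi^*(w)=\tfrac12(G(\gamma w)-\bar G)$ satisfies

$$\xi^*(w)\in\operatorname{int}\mathcal C,\qquad\xi^*(w)+\frac{\varphi(1,w)}{r\kappa}=\tfrac12\big(G(\tilde\omega)-\bar G\big)+\tfrac12y\in\operatorname{int}\mathcal C.\tag{11}$$

**Step 5: verification of (4).** Let

$$\Xi(x)=\{\xi\in\operatorname{int}\mathcal C:\ \xi+\varphi(x)/(r\kappa)\in\operatorname{int}\mathcal C\}.$$

This set is convex. It is non-empty for large $\gamma$, by (6) and (10). The condition $\xi\in\Xi(x)$ is open in $(x,\xi)$.

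By (11), $\xi^*(w)\in\Xi(z,w)$ on a neighborhood of the edge $z=1$. Every other point has a neighborhood, disjoint from that edge, on which some constant vector lies in $\Xi$. A partition of unity gives a continuous $\xi(x)\in\Xi(x)$ that equals $\xi^*$ on the edge. Set

$$v(x)=-\log Q_0(x)-\bar G+r\kappa\,\xi(x),\qquad c=-\bar G.$$

Since $1+r\kappa/2=\kappa$, we have $v=\kappa(G-\bar G)$ on the edge. Hence $\operatorname{conv}v(\mathcal X)\supset\kappa\mathcal C$. Finally,

$$y_0=\kappa\xi,\qquad y_1=\kappa\big(\xi+\varphi/(r\kappa)\big),$$

and both lie in $\kappa\operatorname{int}\mathcal C$. So (4) holds, and Lemma 2.1 completes the proof. ∎

#### A.1.2 Proof of Theorem 2

Fix $(x_1,a_1)$ and let $d\nu(b)=P(a_1,x_1,b;\gamma)\,dF_{\beta|X_1}(b\mid x_1)$. For almost every $x_1$, the data reveal

$$H_a(x)=\int P(a,x,b;\gamma)\,d\nu(b)$$

almost everywhere on $\{x:f(x\mid x_1,a_1)>0\}$, a set of positive Lebesgue measure. Now $P(1,x,b;\gamma)=\Lambda(bz+\gamma w+\Delta(x,b))$, where

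$$\Delta(x,b)=\rho\int v(x',b)\big(f(x'\mid x,1)-f(x'\mid x,0)\big)dx'.$$

The function $v$ is bounded on $\mathcal X\times\operatorname{Supp}(\beta)$. By Assumption 2, $\Delta(\cdot,b)$ therefore extends holomorphically to a complex neighborhood of each point of $\mathbb R^2$, uniformly in $b$. On a small enough neighborhood the index has imaginary part below $\pi/2$ in absolute value, so $\Lambda$ of it is holomorphic and bounded. Thus $H_a$ extends to a real analytic function on $\mathbb R^2$, which the data determine.

Sublinear growth gives $\sup_b|\Delta(x,b)|=o(|x|)$ as $|x|\to\infty$. Hence, as $n\to\infty$,

$$\frac1n\log\frac{H_1(0,n)}{H_0(0,n)}\to\gamma,\qquad H_0(n,-nb_0/\gamma)\to\nu\big((-\infty,b_0)\big),$$

where the second limit holds for every $b_0$ that is not an atom of $\nu$. This identifies $\gamma$ and $\nu$. Summing $\nu$ over $a_1$ gives $F_{\beta|X_1}(\cdot\mid x_1)$. ∎

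#### A.1.3 Proof of Lemma 2.1

Consider the vectors $\int vg$, as $g$ ranges over positive continuous densities on $\mathcal X$. They form a convex set whose closure contains $v(\mathcal X)$. That set therefore contains $\operatorname{int}\operatorname{conv}v(\mathcal X)$. By compactness there are $g_1,\dots,g_K$ such that $y_0(\mathcal X)\cup y_1(\mathcal X)$ lies in the interior of the polytope spanned by the vectors $e_k=\int vg_k$.

Let $E$ be the matrix with columns $(1,e_k)$, which has full row rank. There are continuous, strictly positive weights $\pi(x,a)\in\mathbb R^K$ with $E\pi=(1,y_a)$. To obtain them, let $\bar e$ be the average of the $e_k$. For small $\theta>0$, the point $(y_a-\theta\bar e)/(1-\theta)$ stays in the polytope. Take its barycentric coordinates in a triangulation, multiply them by $1-\theta$, and add $\theta/K$ to each of the $K$ weights.

Extend $Q_a$, $v$ and $\pi$ to $\mathbb R^2$ by composing with the nearest-point projection onto $\mathcal X$. Convolve each with a Gaussian density of small variance. The results $\tilde Q_a,\tilde v,\tilde\pi$ are bounded and real analytic, and $\tilde Q_a$ takes values in a compact subset of $V\cap(0,1)^N$.

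Define $\tilde y_a$ on $\mathbb R^2$ and $\tilde E$ by the same formulas as $y_a$ and $E$, using $\tilde Q_a$ and $\tilde v$. Put

$$\pi^*=\tilde\pi+\tilde E^\top(\tilde E\tilde E^\top)^{-1}\big[(1,\tilde y_a)-\tilde E\tilde\pi\big].$$

Then $\tilde E\pi^*=(1,\tilde y_a)$ exactly. As the variance tends to zero, $\pi^*\to\pi$ uniformly on $\mathcal X$, so $\pi^*>0$ there for a small variance. Moreover $\pi^*$ is real analytic on $\mathbb R^2$, and its only unbounded term is a linear function of $u_a(x)$. So $\pi^*$ defines a transition $f$ of the form (3).

Let $\bar v=\frac14\int_{\mathcal X}\tilde v$, and define $v_0$ by $(1-\rho)v_0=\rho(1-\eta)\bar v-c$. Since $\int\tilde vf(\cdot\mid x,a)=(1-\eta)\bar v+\eta\tilde y_a(x)$,

$$u_a(x)+\rho\int(\tilde v+v_0)\,f(\cdot\mid x,a)=\tilde v(x)+v_0+\log\tilde Q_a(x).$$

Exponentiating and summing over $a$ shows that $\tilde v+v_0$ solves (1) for every type. The CCPs are therefore $\tilde Q_a(x)\in V$. ∎

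#### A.1.4 Supporting lemmas

**Lemma A.1 (Bernstein inequalities).** *Let $N\ge2$ and $\gamma\ge3\log N+10$. Then $\|\cdot\|$ is a norm, and:*

*(i) $|\lambda^\top\Psi''(\omega)|\le16N^2\|\lambda\|$ for all real $\omega$;*

*(ii) for every $\varphi$ holomorphic near $D$,*

$$\Big|\sum_i\lambda_i\varphi(b_i)\Big|\le C\|\lambda\|\Big(\sup_D|\varphi|+\int_{\partial D}|\varphi'|\,|d\zeta|\Big).$$

*Proof.* Let $S(\omega)=\sum_i\lambda_i\Lambda(b_i+\omega)$ and $M=\sup_{\mathbb R}|S|$. In the variable $\sigma=e^{\omega/2}$,

$$S=\sum_j\frac{\lambda_j\sigma^2}{\sigma^2+a_j^2},\qquad a_j=e^{-b_j/2}.$$

This is an even rational function, bounded by $M$ on the real line. Multiplying it by $\prod_j(\sigma-ia_j)/(\sigma+ia_j)$ removes its poles in the upper half plane. The maximum principle then gives, for complex $\omega$,

$$|S(\omega)|\le M\prod_j\Big(\frac{1+\theta_j}{1-\theta_j}\Big)^{1/2},\qquad\theta_j=\frac{|\sin(\operatorname{Im}\omega/2)|}{\cosh\big((\operatorname{Re}\omega+b_j)/2\big)}.$$

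The product is at most $3$ when every $\theta_j\le1/N$. With $L=1+2\log(2N)$, it follows that

$$|S(\omega)|\le3M\quad\text{if }|\operatorname{Im}\omega|\le2/N\text{ or }|\operatorname{Re}\omega|\ge L.\tag{12}$$

Cauchy's estimate gives $|S'|\le2NM$ on $\mathbb R$. The Schwarz lemma in the variable $e^{\mp\omega}$ gives

$$|S(\omega)-S(\pm\infty)|\le6Me^{L-|\operatorname{Re}\omega|}\quad\text{if }\pm\operatorname{Re}\omega\ge L.\tag{13}$$

By (13), $S$ varies by less than $M/4$ on each of the real half lines $\pm\omega\ge L+4$. So $|S|\ge3M/4$ at some point of $[-L-4,L+4]$. Within distance $1/(8N)$ of that point, $S$ keeps its sign and $|S|\ge M/2$. Since $\gamma\ge L+5$ and $S=\lambda^\top\Psi'$, integration gives

$$M\le8N\|\lambda\|.\tag{14}$$

This proves (i). If $\|\lambda\|=0$ then $S\equiv0$, and $\lambda=0$ because the poles are distinct.

For (ii), note that $\gamma-1\ge L+\log N$. By (13) and (14), $|S(\omega)-S(\pm\infty)|\le48\|\lambda\|$ when $\pm\operatorname{Re}\omega\ge\gamma-1$. We have $S(-\infty)=0$, and integrating over $[\gamma-1,\gamma]$ gives $|S(+\infty)|\le49\|\lambda\|$. Hence $|S|\le97\|\lambda\|$ when $|\operatorname{Re}\omega|\ge\gamma-1$.

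Let

$$\mathcal K(\zeta)=S(i\pi-\zeta)=\sum_j\frac{\lambda_j}{1-e^{\zeta-b_j}}.$$

Its poles in $D$ are the $b_j$, with residues $-\lambda_j$. Therefore

$$\sum_j\lambda_j\varphi(b_j)=-\frac1{2\pi i}\oint_{\partial D}\varphi\,\mathcal K\,d\zeta.$$

On the vertical sides of $D$, $|\mathcal K|\le97\|\lambda\|$. On the horizontal sides, periodicity gives $\mathcal K(\zeta)=S(-\operatorname{Re}\zeta\pm i/N)$. Shifting the path to the real axis and using (12) and (14), the integral of $\mathcal K$ over any horizontal segment of $\partial D$ is at most $\|\lambda\|+6M/N\le49\|\lambda\|$ in modulus.

So the primitive of $\mathcal K$ along $\partial D$, started at a corner, is bounded by $C\|\lambda\|$. Integration by parts gives (ii). ∎

Let $\mathcal S=\{\ell\in\mathbb C:|\operatorname{Im}\ell|<\pi\}$. The function $\Lambda$ maps $\mathcal S$ biholomorphically onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ and preserves the sign of the imaginary part. It maps $\{|\operatorname{Im}\ell|<\pi/2\}$ onto the disc of center $1/2$ and radius $1/2$.

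**Lemma A.2 (Mixtures of logits).** *There is an absolute constant $c_0>0$ with the following property. Let $\ell_1,\ell_2\in\mathcal S$ and $\delta\in(0,1]$ satisfy*

$$|\ell_1-\ell_2|\le\Delta,\qquad|\operatorname{Im}\ell_2|\le\pi-\delta,\qquad\Delta^2\le c_0\delta.$$

*Then for each $s\in[0,1]$ there is a unique $\ell\in\mathcal S$ with $\Lambda(\ell)=(1-s)\Lambda(\ell_1)+s\Lambda(\ell_2)$, and*

$$|\ell-\ell_2|\le C(\Delta+\Delta^2/\delta).$$

*Proof.* If $\operatorname{Im}\ell_1$ and $\operatorname{Im}\ell_2$ have the same strict sign, then $\Lambda(\ell_1)$ and $\Lambda(\ell_2)$ lie in the same open half plane. Otherwise both imaginary parts are at most $\Delta$ in absolute value, and both points lie in the disc above. These sets are convex, so $\ell$ exists, is unique, and is continuous in $s$.

With $Y=se^{\ell_1}+(1-s)e^{\ell_2}$, direct calculation gives

$$e^\ell=(1-s)e^{\ell_1}+se^{\ell_2}-\frac{s(1-s)(e^{\ell_1}-e^{\ell_2})^2}{1+Y}.$$

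I claim that $|1+Y|\ge\frac12(1-s)\delta|e^{\ell_2}|$. If $|\operatorname{Im}\ell_2|>\pi/2$, the two terms of $Y$ have imaginary parts of the same sign, so $|\operatorname{Im}Y|\ge(1-s)|e^{\ell_2}|\sin\delta$. If $|\operatorname{Im}\ell_2|\le\pi/2$, then $|Y/e^{\ell_2}-1|\le2\Delta$. For small $c_0$ this gives $|\arg Y|\le3\pi/4$ and $|1+Y|\ge|Y|/\sqrt2\ge|e^{\ell_2}|/2$. The claim follows in both cases.

Hence $|e^{\ell-\ell_2}-1|\le2\Delta+8\Delta^2/\delta\le1/2$ for all $s$. Since $\ell=\ell_2$ at $s=1$, continuity shows that $\ell-\ell_2$ is the principal logarithm of $e^{\ell-\ell_2}$. The bound follows. ∎

The last lemma is a classical fact about linear differential equations.

**Lemma A.3 (Zeros of exponential sums).** *Let $y(\tau)=\sum_{k=1}^nc_ke^{\alpha_k\tau}$ be real-valued on $\mathbb R$ and not identically zero, with complex exponents $|\alpha_k|\le\bar\alpha$. There is $l>0$, depending only on $(n,\bar\alpha)$, such that $y$ has fewer than $n$ zeros in any interval of length $l$.*

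*Proof.* The function solves $\prod_k(\partial_\tau-\alpha_k)y=0$. So $|y^{(n)}|\le C_1\sum_{k<n}|y^{(k)}|$, where $C_1$ depends only on $(n,\bar\alpha)$. Suppose $y$ has $n$ zeros in an interval of length $l\le1$. By Rolle's theorem each of $y,\dots,y^{(n-1)}$ vanishes somewhere in it. So $\sup|y^{(k)}|\le l\sup|y^{(n)}|$ on the interval for every $k<n$. If $nC_1l<1$, this forces $y\equiv0$. ∎

### A.2 Proof of results in Sections 3 and 4

#### A.2.1 Proof of Theorem 3

Divide $[-1,1]^2$ into squares of side $1/I$, for a large integer $I$. Shrink each about its center by a common factor, keeping total area at least $4-\eta$. Let $\mathcal X$ be their union. The squares come in $2I^2$ opposite pairs.

Pick a point $(z_j,w_j)$ in one square of the $j$th pair, and its negative in the other. Choose these points so that the $z_j$ are linearly independent over $\mathbb Q$. Let $[x]$ be the chosen point in the square containing $x$. Then $[-x]=-[x]$, and

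$$\Sigma=\int_{\mathcal X}[x][x]^\top\bar f\,dx\to\tfrac13\mathrm{Id}\qquad\text{as }I\to\infty.$$

Using cutoff functions on disjoint neighborhoods of the squares, choose a smooth, compactly supported $\chi:\mathbb R^2\to\mathbb R^2$ with $\chi(x)=[x]-x$ on $\mathcal X$ and $|\chi|\le2/I$. For $x'\in\mathcal X$ define

$$f(x'\mid x,0)=\bar f,\qquad f(x'\mid x,1)=\bar f\,\Big(1+\frac2\rho\,\chi(x)^\top\Sigma^{-1}[x']\Big).\tag{15}$$

Both integrate to one, because $[x']$ is odd. For large $I$, part (i) holds.

For (ii), put $\theta=(b,\gamma)$ and $\hat v(x)=\psi([x]^\top\theta)$. By symmetry and the identity $\psi(u)-\psi(-u)=u$,

$$\int[x']\,\hat v(x')\bar f\,dx'=\frac12\int[x']\Big(\psi([x']^\top\theta)-\psi(-[x']^\top\theta)\Big)\bar f\,dx'=\frac12\Sigma\theta.$$

Therefore, for $x\in\mathcal X$,

$$x^\top\theta+\rho\int\hat v(x')\big(f(x'\mid x,1)-f(x'\mid x,0)\big)dx'=x^\top\theta+\chi(x)^\top\theta=[x]^\top\theta.$$

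It follows that $\hat v+\frac{\rho}{1-\rho}\int\hat v\bar f$ solves (1), with the stated CCP.

For (iii), let $m(b;\gamma)$ be the vector of all monomials of degree at most $T$, including the constant, in the functions $\Lambda(z_jb+w_j\gamma)$. By (ii), each product in (2) is a linear combination of the coordinates of $m$, with coefficients that do not depend on $(b,\gamma)$.

These coordinates are linearly independent on every set of $b$ of positive measure. Indeed, a linear relation would hold on $\mathbb R$ by analyticity. Clearing denominators would then give a non-trivial polynomial relation among the functions $e^{z_jb+w_j\gamma}$. That is impossible, because distinct monomials in them are exponentials with distinct rates.

Choose $p_0>0$ such that $\mathcal B=\{b:p(b)\ge p_0\}$ has positive measure. The matrix $\Omega(\gamma')=\int_{\mathcal B}m(b;\gamma')m(b;\gamma')^\top db$ is invertible and continuous in $\gamma'$. Define

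$$p'(b)=p(b)+1_{\mathcal B}(b)\,m(b;\gamma')^\top\Omega(\gamma')^{-1}\int\big(m(b';\gamma)-m(b';\gamma')\big)p(b')\,db'.$$

Then $\int m(\cdot;\gamma')p'=\int m(\cdot;\gamma)p$. This gives (2), and the constant coordinate gives $\int p'=1$. For $\gamma'$ near $\gamma$ we have $|p'-p|\le p_0/2$, so $p'$ is a density with the same support as $p$.

The same remains true after adding any function that is supported on $\mathcal B$, bounded by $p_0/4$, and orthogonal to $m(\cdot;\gamma')$. There are infinitely many such functions. ∎

#### A.2.2 Proof of Corollary 1

The random intercept model is the restriction of the random slope model to the edge $z=1$. Fix any $\eta\in(0,1)$. Step 5 of Section A.1.1 verifies (4) on that edge alone, because the values of $v$ there have convex hull $\kappa\mathcal C$. The proof of Lemma 2.1 applies on an interval, with uniform density $1/2$. To obtain bounded weights, I change how $Q_a$ and $v$ are extended. Keeping $Q_0+Q_1=\mathbf 1$, set

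$$Q_0(w)=e^{-\gamma(w-1)}Q_0(1),\qquad v(w)=v(1)+\gamma(w-1)\mathbf 1\qquad(w>1),$$

$$Q_1(w)=e^{\gamma(w+1)}Q_1(-1),\qquad v(w)=v(-1)\qquad(w<-1).$$

The extended $Q_a$ still lie in $V\cap(0,1)^N$. The three functions

$$\log Q_0-\log\Lambda(-\gamma w),\qquad\log Q_1-\log\Lambda(\gamma w),\qquad v-\psi(\gamma w)$$

are bounded on $\mathbb R$. They remain bounded when $Q_a$ and $v$ are replaced by their Gaussian convolutions, because $\log\Lambda$ and $\psi$ are Lipschitz.

Now $\psi(u)+\log\Lambda(-u)=0$ and $\psi(u)+\log\Lambda(u)-u=0$. So $\tilde y_0$ and $\tilde y_1$ are bounded, and hence so is $\pi^*$. The distributions $F$ and $F'$ of Step 1 are observationally equivalent. ∎

#### A.2.3 Proof of Corollary 2

Take $(\gamma',p')$ from Theorem 3(iii), with $\gamma'\notin\{0,\gamma\}$. Define $f_j$ by (15), with $\chi$ replaced by its convolution with a Gaussian density of variance $1/j$. The convolution is real analytic on $\mathbb R^2$, and it does not increase the supremum norm of $\chi$ or of any of its derivatives. This gives (i).

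Also $f_j\to f$ uniformly. The Bellman operator in (1) is a contraction, so the value functions and CCPs converge uniformly on $\mathcal X\times\operatorname{Supp}(p)$, at both $\gamma$ and $\gamma'$.

For fixed $n$, the laws of the sample under $(f_j,\gamma,p)$ and $(f_j,\gamma',p')$ therefore converge in total variation to those under $(f,\gamma,p)$ and $(f,\gamma',p')$. These two limits are equal. The events $|\hat\gamma_j-\gamma|<\delta$ and $|\hat\gamma_j-\gamma'|<\delta$ are disjoint, so the two probabilities in (ii) sum to at least $1-o(1)$. ∎
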